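# Order-Optimal Delay in the Actual Plane of Named Data Networks with a Constant Bandwidth Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Named Data Networking (NDN), one Data Packet can answer many pending requests, and filling a cache consumes link capacity. The virtual plane of the Virtual Interest Packet (VIP) framework models neither effect, so its guarantees do not bound the delay seen by users. We bound this delay directly. Consider any network of $N$ nodes with symmetric link capacities and negligible propagation delay, serving independent Poisson requests of known rates for $K$ divisible objects. Suppose some causal uncoded policy achieves mean delay $d_k$ for each object $k$. We give a centralized polynomial-time algorithm which achieves mean delay at most $\alpha(d_k+\tau)$ for every $k$, using the same caches and $\alpha$ times the link capacities. Here $\alpha$ is a large absolute constant, and $\tau$ is the time needed to send $\lceil\log_2 NK\rceil$ objects over the slowest link. The same holds for the network-wide mean delay. The resulting policy never replaces cached content. If only long-run link loads are constrained and the $d_k$ are positive, such a policy exists with no additive term. Without extra bandwidth, it is NP-hard to distinguish optimal delay $0$ from optimal delay above $K^{1-\epsilon}$.

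## I. Introduction

NDN [1] retrieves content by name. A user issues an Interest Packet for each chunk it wants, and any node holding the chunk may return a Data Packet along the reverse path. Interests for the same chunk merge in the Pending Interest Table (PIT), so one transmission can serve many requests. A control policy must therefore decide what to cache, where to forward, and how long to let Interests accumulate.

The VIP framework [2] makes the first two decisions in a virtual plane of counters and transfers them to the actual plane of packets. Cui, Lai, Yeh and Liu [3] added bias functions to the VIP algorithms in order to reduce user delay. Their theorems concern the virtual plane, and the improvement in the actual plane is shown by simulation. This leaves a basic question open: how small can the delay in the actual plane be, and can that value be approached efficiently?

There are three difficulties. First, aggregation makes link load depend on how long requests wait and on which requests share a route. Second, a competing policy may move copies continually in response to the requests it sees. Third, a small shortage of cache space can have a large effect on delay, so storage must be accounted for exactly.

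We answer the question up to constant factors in delay and bandwidth, for symmetric networks with Poisson requests and negligible propagation delay. We first put prices on transmission, storage and waiting, and treat a single object. We give a linear program which bounds the cost of every causal uncoded policy, and round it with no loss in the storage cost (Theorem 1). A new virtual plane then adjusts the prices. This yields a policy with static caches of the original sizes and bounded peak link rates, whose delay is optimal up to a constant factor and a logarithmic additive term (Theorem 2). The additive term is not needed under average link constraints (Theorem 3). Some extra bandwidth is needed unless P = NP (Theorem 4).

Within the VIP framework, [4] reflects aggregation by scaling the counters. Other work approximates the *caching gain*, that is, the cost saved by caching. This has been done with routing [5], with queueing costs [6], and with queues that merge responses [7]. Such guarantees do not bound the ratio of the remaining cost to its optimum. Placement cost itself has a constant-factor approximation when there are no link capacities and no waiting [8]. The tradeoff between repetition and waiting on one broadcast channel is classical [9]. Closest to Theorem 1 is the work of Mari, Pawłowski, Ren and Sankowski [10], who obtain a constant ratio for Poisson aggregation on a rooted tree, without caches or capacities. On general graphs, again without caches or capacities, a logarithmic ratio is known for arbitrary request sequences [11]. To our knowledge, no constant-factor delay guarantee was known for joint forwarding, caching and aggregation on general networks. Our proofs borrow a density radius from [12], the gathering of demand at hubs from [13], the pairing of facility bundles from [14], arborescence packing from [15], [16], and the drift method from [17].

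## II. Network Model

The network is a connected graph with node set $\mathcal N$, where $|\mathcal N|=N\ge2$. Each edge $e$ stands for two opposite links, each of capacity $C_e>0$ objects per unit time. There are $K$ objects of unit size. We identify an object with the interval $[0,1]$ and call its points *chunks*. Node $n$ has a cache of integer size $L_n\ge0$. The source of an object holds it permanently, outside its cache.

Requests for object $k$ arrive at node $n$ as a Poisson process of rate $\lambda_n^k$. These processes are independent, and $\lambda^k\triangleq\sum_n\lambda_n^k>0$. A request asks for every chunk of the object. All input numbers are rational.

A *policy* decides when each chunk is sent and where it is held. It may use the whole past of the network and private randomness, but not future requests. It obeys the following rules.

- A node may send a chunk which it holds or which it receives at that instant. Thus propagation delay is neglected. Chunks are not coded.
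- Keeping a chunk for a positive time requires cache space. The chunks cached at $n$ have total measure at most $L_n$ at all times.
- A request for a chunk is fulfilled at the first moment, at or after its arrival, when the chunk is present at the requesting node.

Prefetching, pushing, multipath forwarding and cache replacement are all allowed. Every transmission counts as traffic. We assume that policies are measurable and send each chunk finitely often in bounded time.

A policy respects the capacities *at all times* if the rate on each link never exceeds its capacity. It respects them *on average* if this holds for the upper limit of the expected time-average rate.

The objects are partitioned into *classes*. Let $\Lambda_h=\sum_{k\in h}\lambda^k$ for class $h$. Let $W_h(t)$ be the total measure of unfulfilled chunks at time $t$, summed over requests of class $h$. The *mean delay* of the class is
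$$\limsup_{T\to\infty}\frac1{\Lambda_hT}\int_0^T\mathbb E[W_h(t)]\,dt .$$
This is the mean delay per chunk, written using Little's law. With one class it corresponds to the Interest Packet delay measured in [3]. With $K$ classes it gives a delay for each object.

Targets $(d_h)$ are *achievable* if some policy respects the capacities on average and has mean delay at most $d_h$ in each class $h$. Requiring only average feasibility makes this benchmark stronger.

## III. The VIP Framework and the Actual Plane

In the virtual plane of [2], [3], each request adds one unit to a counter. Units move over links without merging. A cache drains the counters of its objects at a fixed read rate, and may change its contents in every slot at no cost. Two examples show that stability of these counters does not determine the actual delay. In both, one user node is joined to the source by an edge of capacity $C$.

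First, take one object and no cache. The virtual plane is unstable if the request rate exceeds $C$. Yet sending the object repeatedly gives delay at most $1/C$ at every request rate.

Second, take a cache of size $L\ge1$ and $K\ge2L$ objects, each requested at rate $\Lambda/K$, where $\Lambda\ge4C$. For a large read rate, these rates are interior to the VIP stability region however small $C$ is. Now apply Lemma 2 of Appendix A to the user node with $u=\Lambda/(4C)$, and integrate over all chunks. Any achievable mean delay $d$ satisfies
$$\Lambda d+u^2KC/\Lambda\ge u(K-L).$$
Hence $d\ge K/(16C)$. Up to a constant, this is the delay of sending the whole catalog cyclically with no cache.

We therefore start from the actual plane, and introduce counters afterwards.

## IV. Priced Control of a Single Object

Fix an object with source $\sigma$, and drop the index $k$. Sending a chunk over edge $e$ costs $\ell_e>0$. Holding it at node $n$ costs $p_n\ge0$ per unit time, with $p_\sigma=0$. Each waiting request costs $1$ per unit time.

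A *behavior* is a policy for one chunk with no capacity limits, except that nodes $n\ne\sigma$ with $L_n=0$ never hold it. Its *cost* is the lower limit of its expected cost per unit time.

Write $\ell(a,b)$ for the shortest-path distance under the lengths $\ell_e$. Let $B(n,s)$ be the set of nodes within distance $s$ of $n$, and let $\partial S$ be the set of edges with exactly one end in $S$. For any vector $v$, put $v(S)=\sum_{i\in S}v_i$. A number is *dyadic* if it equals $2^i$ for some $i\in\mathbb Z$.

### A. Plans

A *plan* has three parts.

1. A fixed set $F\ni\sigma$ holds the chunk.
2. Each node has an *access path*, leading either to $F$ or to a node called its *hub*.
3. Edge sets $T_1,T_2,\dots$ fire at the ticks of independent Poisson clocks with rates $\gamma_1,\gamma_2,\dots$. Each $T_i$ connects certain hubs to $F$.

A request whose access path leads to $F$ is served at once. Any other request waits at its hub until a set connecting that hub fires. The chunk then returns along the access path.

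The traffic on edge $e$ and the mean number of waiting requests are at most
$$\hat x_e=\sum_{n:\,e\text{ on the access path of }n}\lambda_n+\sum_{i:\,e\in T_i}\gamma_i,
\qquad
\hat Q=\sum_{n\text{ using a hub}}\frac{\lambda_n}{\gamma(n)},$$
respectively. Here $\gamma(n)$ is the total rate of the sets which connect the hub of $n$.

### B. A Lower Bound for All Behaviors

Define the *density radius*
$$r_n=\sup\{r>0:\ r\,\lambda(B(n,r))\le1\}.$$
Inclusion of balls gives $|r_a-r_b|\le\ell(a,b)$.

We divide the nodes into *groups*. Initially all nodes are unassigned. For each dyadic $\rho$ in increasing order, perform a round of two steps.

1. While some ball $B(c,\rho)$ contains unassigned nodes of total rate at least $1/\rho$, assign these nodes to a new group $G$. They form its *core* $A_G$. Set $c_G=c$, $\rho_G=\rho$ and $m_G=\lambda(A_G)$. The node $c_G$ is the hub of $G$.
2. Assign each remaining node within distance $\rho$ of an existing hub to a group with that hub.

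Nothing happens while $\rho<1/\lambda(\mathcal N)$. All nodes are assigned once $\rho$ exceeds both this number and the diameter. Note that $m_G\rho_G\ge1$.

Our linear program has variables $x_e\ge0$, $Q_n\ge0$ and $y_n\in[0,1]$, representing traffic, waiting requests and storage. We fix $y_\sigma=1$, and $y_n=0$ if $n\ne\sigma$ and $L_n=0$. Put
$$U=\sum_e\ell_ex_e+Q(\mathcal N),\qquad z_n(s)=\big(1-y(B(n,s))\big)^+,\qquad g_n(s)=\Big\lfloor\sqrt{s\,\lambda(B(n,s))}\Big\rfloor .$$
The program minimizes $\sum_np_ny_n+U$ subject to
$$\sum_n\lambda_n\int_0^{r_n}z_n(s)\,ds\le5U,\tag{1}$$
$$Q(A_G)+\frac{u^2}{m_G}\,x(\partial S)\ge u\,(1-y(S)),\tag{2}$$
$$\sum_{\text{dyadic }s\le R}\big(g_n(s)-g_n(s/2)\big)\,z_n(2s)\le Q(B(n,R))+\int_0^{2R}x(\partial B(n,s))\,ds.\tag{3}$$
Constraint (2) is imposed for every group $G$, every $S\supseteq A_G$, and every dyadic $u$ with $1\le u\le8(\bar U+m_G\rho_G)$, where $\bar U=\sum_n\lambda_n\ell(n,\sigma)$. Constraint (3) is imposed for every node $n$ and every dyadic $R$.

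Constraint (1) accounts for requests which are too sparse to merge. Constraint (2) trades waiting against traffic across a cut. Constraint (3) accounts for periods, possibly rare, in which the nearest copy is far away.

**Lemma 1.** *The program can be solved in polynomial time. Its value is at most the cost of every behavior.*

The proof is in Appendix A. Fetching every request at once from $\sigma$ costs $\bar U$. Hence an optimal solution has $Q(\mathcal N)\le\bar U$.

### C. Single-Object Algorithm

We use the following theorem of Bang-Jensen, Frank and Jackson [15], in the polynomial-time form of Post and Swamy [16].

**Packing Theorem.** *Consider a rooted digraph with nonnegative rational arc capacities. Suppose that at each non-root node the incoming capacity is at least the outgoing capacity. In polynomial time one can find weighted out-arborescences from the root, not necessarily spanning, with two properties. The total weight using each arc is at most its capacity. The total weight containing each non-root node is at least the maximum flow from the root to that node.*

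**Algorithm 1 (Priced Forwarding and Caching).** Form the groups, and compute an optimal solution $(x,y,Q)$.

**Caching:** Let $a_n=\min\{s\ge0:y(B(n,s))\ge1/2\}$. Scan the nodes in increasing order of $a_n$. Make $n$ an *anchor* unless an earlier anchor lies within distance $2a_n$. Let $\mathcal J$ be the set of anchors.

For an anchor $j$, let $\Delta_j$ be the distance to the nearest other anchor, or $\infty$ if there is none. The *cell* of $j$ is $\{n:\ell(j,n)<\Delta_j/2\}$. The cells are disjoint. Pair the anchors by repeatedly taking the closest two which are unpaired.

Order the nodes so that each cell is consecutive and sorted by distance from its anchor, and paired cells are adjacent. In this order, give the nodes consecutive half-open intervals of lengths $y_n$. For $\xi$ uniform on $[0,1)$, let $F$ consist of the nodes whose intervals meet $\xi+\mathbb Z$. There are at most $N+1$ possible sets $F$.

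**Forwarding:** For each possible $F$, call a group *active* if $\ell(c_G,F)>62\rho_G$. Set
$$q_G=Q(A_G)+m_G\rho_G,\qquad f_G=\frac{m_G}{32\,q_G}.$$
A node uses its hub if its group is active and the hub is closer than $F$. Otherwise it uses the nearest node of $F$. Access paths are shortest paths.

Regard $x$ as edge capacities, and add three kinds of auxiliary edges. Each stands for a shortest path and has the length of that path.

- *Spokes.* For each active $G$ separately, take a flow of value $f_G$, within the capacities $x$, from $A_G$ to $\{n:\ell(c_G,n)\ge a_{c_G}\}$. Join $c_G$ to each node of $A_G$, with capacity equal to the flow starting there.
- *Shortcuts.* Do the following for $(Y,\beta)=(F,63)$ and for $(Y,\beta)=(\mathcal J,3)$. For each original edge or spoke $e$, of capacity $x_e$, and each end $n\notin Y$ of $e$, join $n$ to its nearest node in $Y$ with capacity $x_e\min\{1,\beta\ell_e/\ell(n,Y)\}$.
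- *Feeders.* For each anchor $j\notin F$, let $s_j$ be the largest dyadic number with $10s_j<\ell(j,F)$. Join $j$ to its nearest node in $F$ with capacity $g_j(s_j)/s_j$.

Contract $F$ to a root, and replace each edge by two opposite arcs of the same capacity. The Packing Theorem gives the sets $T_i$ and their rates $\gamma_i$.

Among the resulting plans, return one which minimizes the left side of (4) below.

### D. Approximate Optimality

**Theorem 1 (Priced Optimality).** *Let $\alpha_0=21000$. Algorithm 1 runs in polynomial time, and its plan satisfies*
$$p(F)+\frac1{\alpha_0}\Big(\sum_e\ell_e\hat x_e+\hat Q\Big)\le\text{the cost of any behavior}.\tag{4}$$

The proof is in Appendix B. Storage has coefficient one in (4), as in the Lagrangian-preserving approximations for facility location [18]. This is what allows the next section to keep the original cache sizes.

## V. Joint Forwarding and Caching

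Let $\tau=\lceil\log_2NK\rceil/\min_eC_e$. In describing and analyzing Algorithm 2, we use slots of length $\tau$ and take $\tau$ as the unit of time. Thus $C_e\ge\log_2NK\ge1$ for every edge.

### A. Virtual Counters

The virtual plane has one counter $Z_i$ for each cache, each edge and each class. Let $P$ be the number of counters. Given one plan for every object, define a usage $v_i$ and a budget $b_i$ as follows.

| Counter | Usage $v_i$ | Budget $b_i$ |
|---|---|---|
| cache $n$ | number of objects whose plan caches them at $n$ | $L_n$ |
| edge $e$ | $\alpha_0^{-1}\sum_k\min\{1,\hat x_e^k\}$ | $2C_e$ |
| class $h$ | $(\alpha_0\Lambda_h)^{-1}\sum_{k\in h}\min\{K\lambda^k,\hat Q^k\}$ | $d_h$ |

Every usage lies in $[0,K]$.

### B. Joint Algorithm

**Algorithm 2 (Joint Forwarding and Caching).**

**Virtual plane:** Start with $Z=0$, and perform $M=3PK^4$ rounds. In each round:

1. Set the prices $\pi_i=Z_i+1/(1+b_i)$.
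2. For each object, of class $h$ say, run Algorithm 1 with $\ell_e=\pi_e\Lambda_h/\pi_h$, and with $p_n=\pi_n\Lambda_h/\pi_h$ at nodes other than its source.
3. If $\pi\cdot v>\pi\cdot b$, stop and report that the targets are not achievable. Otherwise set $Z_i\leftarrow(Z_i+v_i-b_i)^+$ for all $i$.

**Caching:** Divide each object into $M+M/K$ equal *pieces*. For $i\le M$, piece $i$ follows the plan of round $i$ and is held permanently on that plan's set $F$. The other pieces have no plan and are not cached.

**Forwarding:** Simulate all plans on the real requests, using independent clocks. At the end of each slot, collect for each piece the edges which its plan used during the slot. These contain a forest joining the requesters served in the simulation to $F$. Release their Interests along this forest, and stream the piece back at constant rate during the next slot.

There is one exception. If the pieces whose plans used an edge $e$ have total size above $18\alpha_0C_e+1$, their transfers are cancelled. The simulation is unaffected.

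In addition, one object is chosen in each slot, in cyclic order. It is streamed from its source along a spanning tree to all nodes with unfulfilled requests for it. The first such cycle also fills the caches, and planned transfers begin after that cycle.

### C. Delay Optimality

**Theorem 2 (Delay Optimality).** *Let $\alpha=20\alpha_0$. In the model of Section II, given targets $(d_h)$, Algorithm 2 does one of the following in polynomial time.*

- *It correctly reports that the targets are not achievable.*
- *It produces a policy with static caches of sizes $L_n$, which respects the capacities $\alpha C_e$ at all times, and whose mean delay is at most $\alpha(d_h+\tau)$ in every class $h$.*

The proof is in Appendix C. To minimize the network-wide delay, use one class and try the targets $\tau,2\tau,4\tau,\dots$ until a policy is produced. Let $d^*$ be the infimum of the achievable delays. Cyclic transmission gives $d^*\le(K+1)\tau$, so $O(\log 2K)$ trials suffice. The resulting delay is at most $2\alpha(d^*+\tau)$.

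The additive term can be removed if only average loads matter.

**Theorem 3 (Static Caches Suffice).** *Suppose positive targets $(d_h)$ are achievable. Then there is a policy with static caches of sizes $L_n$ which respects the capacities $\alpha C_e$ on average and has mean delay at most $\alpha d_h$ in every class.*

The proof is also in Appendix C. Under Poisson demand, therefore, cache replacement and prefetching are worth at most a constant factor in bandwidth and delay together, on every symmetric network.

Finally, the bandwidth factor in Theorem 2 cannot be reduced to one unless P = NP.

**Theorem 4 (Need for Extra Bandwidth).** *Fix $\epsilon\in(0,1)$. With one class and $C_e=3/2$ on every edge, it is NP-hard to distinguish instances in which the target $0$ is achievable from instances in which the target $K^{1-\epsilon}$ is not.*

The proof is in Appendix D. In those instances, $\tau=O(\log K)$.

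## VI. Conclusion

For symmetric networks with Poisson requests and negligible propagation delay, we have bounded the delay in the actual plane against every causal uncoded policy. Static caches, gathering at hubs and randomized release of Interests suffice, given a constant bandwidth speedup.

Our constant is far too large to predict practical performance, and we have not optimized it. The algorithm is centralized and uses the request rates. Its guarantee concerns averages over classes of objects, and does not cover individual nodes. A distributed algorithm, and a constant-factor guarantee for each node, remain open.

## Appendix A: Proof of Lemma 1

The functions $z_n$ have at most $N$ steps and enter (1) and (3) with nonnegative coefficients. They can therefore be represented by auxiliary variables. Constraint (3) is trivial for $R<1/\lambda(\mathcal N)$, and its left side stops changing once $R$ exceeds the diameter. So only polynomially many values of $R$ matter. For fixed $G$ and $u$, a most violated constraint (2) is found by a minimum cut. The ellipsoid method thus solves the program in polynomial time.

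Fix a behavior of finite cost. Let $H(t)$ be the set of nodes holding the chunk just before time $t$. For a horizon $T$, let $x_e$, $y_n$ and $Q_n$ be the expected time averages of the transmissions on $e$, of $\mathbf 1\{n\in H(t)\}$, and of the number of requests waiting at $n$.

We prove (1)–(3) up to errors $O(1/T)$. Along a sequence of horizons attaining the cost, these averages are bounded. Any limit point is then feasible and has that cost, which proves the lemma.

**Lemma 2.** *Let $A\subseteq S$, $m=\lambda(A)>0$ and $u\ge1$. Let $I(t)\in\{0,1\}$ be a function of $H(t)$ which vanishes whenever $H(t)$ meets $S$. Mark the requests which arrive in $A$ while $I(t)=1$. Let $\bar I$ and $Q^I$ be the expected time averages of $I$ and of the number of marked requests waiting. Then*
$$Q^I+\frac{u^2}m\,x(\partial S)\ge u\bar I-\frac{u^2}{mT}.$$

*Proof.* A marked request waits at least until the first transmission on $\partial S$ at or after its arrival. These transmissions divide the marked requests into batches. The expected number of batches in $[0,T]$ is at most $Tx(\partial S)+1$.

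Let $\nu(t)$ be the size of the open batch just before $t$. Summing $\nu(t)$ over the arrivals of a batch of size $i$ gives $i(i-1)/2$. Since $I$ and $\nu$ are predictable,
$$\mathbb E\sum_{\text{batches}}\frac{i(i-1)}2=m\,\mathbb E\int_0^TI(t)\nu(t)\,dt\le mTQ^I,
\qquad
\mathbb E\sum_{\text{batches}}i=mT\bar I .$$
Now $i(i-1)/2+u^2\ge ui$. For $i\le1$ this follows from $u\ge1$, and for $i\ge2$ from $i(i-1)/2\ge i^2/4$. Sum over the batches and divide by $mT$. ∎

*Constraint (2).* Apply Lemma 2 with $A=A_G$ and $I(t)=\mathbf 1\{H(t)\cap S=\emptyset\}$. Then $\bar I\ge1-y(S)$.

*Constraint (3).* For dyadic $s\le R$, let $I_s(t)=1$ if $s$ is the largest dyadic number at most $R$ for which $B(n,2s)$ misses $H(t)$. When $g_n(s)\ge1$, apply Lemma 2 with
$$A=B(n,s),\qquad S=B(n,s'),\qquad u=g_n(s),\qquad I=I_s,$$
where $s'\in[s,2s]$. Here $u^2/m\le s$. Averaging over $s'$ gives
$$Q^{I_s}+\int_s^{2s}x(\partial B(n,s'))\,ds'\ge g_n(s)\bar I_s-O(1/T).$$
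Different values of $s$ mark different requests. Hence the left sides sum to at most the right side of (3). Moreover,
$$\sum_{s\le R}g_n(s)\bar I_s=\sum_{s\le R}\big(g_n(s)-g_n(s/2)\big)\sum_{s\le s''\le R}\bar I_{s''},$$
where all sums are over dyadic numbers. The inner sum is the expected fraction of time during which $B(n,2s)$ has no holder. This is at least $z_n(2s)$, which proves (3).

*Constraint (1).* View each edge as a segment of length $\ell_e$. The *box* of a request at node $n$ and time $t$ is the open ball of radius $r_n/3$ about $n$, in this continuous graph, times the interval $[t,t+r_n/3]$.

Call the request *isolated* if no request arrives during $(t,t+r_n/3]$ at a node at distance less than $r_n$ from $n$. These nodes have total rate at most $1/r_n$. So a request is isolated with probability at least $e^{-1/3}>2/3$, independently of $H(t)$.

Isolated requests have disjoint boxes. Indeed, suppose the box of a request at $n$ meets that of a later request at $n'$. Then
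$$\ell(n,n')<\frac{r_n+r_{n'}}3\le\frac{2r_n+\ell(n,n')}3 .$$
Thus $\ell(n,n')<r_n$, and the earlier request is not isolated.

An isolated request either waits for at least $r_n/3$, or is served by transmissions during $[t,t+r_n/3]$ which connect $H(t)$ to $n$. In the second case, their length inside the box is at least $\min\{r_n/3,\ell(n,H(t))\}$. No waiting time or transmitted length is counted twice. The expected fraction of time with $\ell(n,H(t))>s$ is at least $z_n(s)$. Therefore
$$U\ge\frac23\sum_n\lambda_n\int_0^{r_n/3}z_n(s)\,ds-O(1/T).$$
Since $z_n$ is nonincreasing, its integral over $[0,r_n]$ is at most three times its integral over $[0,r_n/3]$. This proves (1). ∎

## Appendix B: Proof of Theorem 1

Throughout, $(x,y,Q)$ is the optimal solution, and probabilities refer to $\xi$.

**Lemma 3.** *Each group $G$ has total rate at most $3m_G$. If node $n$ is assigned in round $\rho$, then $\rho\le4r_n$.*

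*Proof.* After step 1 of round $\rho$, the unassigned nodes of $B(c_G,\rho)$ have rate less than $1/\rho$. The rate added to $G$ in step 2, over all rounds, is therefore at most $2/\rho_G\le2m_G$.

If $n$ is assigned in round $\rho$, then no hub lies within distance $\rho/2$ of $n$ after round $\rho/2$. So no node of $B(n,\rho/4)$ was assigned by the end of round $\rho/4$, since its hub would lie within that distance. Step 1 of round $\rho/4$ then shows that $\lambda(B(n,\rho/4))<4/\rho$. Hence $r_n\ge\rho/4$. ∎

**Lemma 4.** *The following hold for every node $n$, every anchor $j$ and every $s\ge0$.*

*(a) $\Pr[n\in F]=y_n$.*

*(b) $\ell(j,F)\le\frac52\Delta_j$ for every outcome.*

*(c) $\Pr[\ell(j,F)>5s]\le z_j(s)\,\mathbf 1\{s<\Delta_j/2\}$.*

*(d) $\Pr[\ell(n,F)>17s]\le2z_n(s)$.*

*Proof.* A consecutive set $S$ of nodes meets $F$ with probability $\min\{1,y(S)\}$, and always does so if $y(S)\ge1$. This gives (a).

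Two anchors $j,j'$ are more than $2\max\{a_j,a_{j'}\}$ apart. So each cell has $y$-mass at least $1/2$, and the union of two paired cells always meets $F$.

For (b), assume $\Delta_j<\infty$, and let $j'$ be the anchor nearest to $j$. Consider the first pair formed which contains $j$ or $j'$. Its members are at most $\Delta_j$ apart. Both are therefore within $2\Delta_j$ of $j$, and both cells have radius at most $\Delta_j/2$. This gives (b).

For $s\ge\Delta_j/2$, (c) follows from (b). For smaller $s$, the set $B(j,s)$ is consecutive, so it misses $F$ with probability $z_j(s)$.

Part (d) is trivial if $y(B(n,s))<1/2$. Otherwise $a_n\le s$, so some anchor $j$ is within $2s$ of $n$. Then $B(n,s)\subseteq B(j,3s)$, and
$$\Pr[\ell(n,F)>17s]\le\Pr[\ell(j,F)>15s]\le z_j(3s)\le z_n(s).\qquad∎$$

Put $\Gamma(F)=\sum_{j\in\mathcal J\setminus F}g_j(s_j)$. Let $\phi_G$ be the maximum flow from $c_G$ to $F$ after all auxiliary edges have been added.

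**Lemma 5.** *The flows which define the spokes exist. For every outcome $F$,*
$$\sum_{G\text{ active}}\frac{m_G}{\phi_G}\le32\sum_{G\text{ active}}q_G+4\,\Gamma(F).$$

*Proof.* Fix an active group. Write $c=c_G$, $a=a_c$ and $O=\{n:\ell(c,n)\ge a\}$.

*Reaching $O$.* If $A_G$ meets $O$, a flow on a path of length zero suffices. Otherwise, let $A_G\subseteq S\subseteq\mathcal N\setminus O$. Then $y(S)<1/2$. Take the dyadic $u\in[4q_G,8q_G)$, which is allowed in (2) because $1\le q_G\le\bar U+m_G\rho_G$. We get
$$x(\partial S)\ge\frac{m_G}{u^2}\Big(\frac u2-Q(A_G)\Big)\ge\frac{m_G}{4u}\ge f_G .$$
The flow exists by the max-flow min-cut theorem. With the spokes, $c$ can send $f_G$ to $O$.

*Using the shortcuts.* Suppose $a>0$ and $\ell(c,Y)\le(\beta-1)a$ for one of the two pairs $(Y,\beta)$. We claim that $c$ can send $f_G$ to $Y\cap B(c,(\beta+1)a)$.

Decompose the flow from $c$ into paths, each stopped on first reaching $O$. If such a path leaves a node $n$ by an edge $e$, then $\ell(c,n)<a$ and $\ell(n,Y)\le\beta a$. If $n\in Y$, end the remaining flow of the path there. Otherwise, the shortcut of $(e,n)$ has capacity at least $x_e\min\{1,\ell_e/a\}$. So every path leaving $n$ by $e$ can divert to it up to the fraction $\min\{1,\ell_e/a\}$ of its original value. Each path has length at least $a$, so its fractions sum to at least one. This proves the claim.

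*Case 1: $\ell(c,F)\le62a$.* Since the group is active, $a>0$. The claim with $(F,63)$ gives $\phi_G\ge f_G$.

*Case 2: $\ell(c,F)>62a$.* Let $w=\max\{a,\rho_G\}$, and let $j$ be an anchor within $2a$ of $c$. Then $\ell(j,F)>60w$. Hence $\Delta_j>24w$ by Lemma 4(b), and $s_j\ge\ell(j,F)/20>3w$.

If $a=0$, then $c=j$. Otherwise the claim with $(\mathcal J,3)$ sends $f_G$ to anchors within $4a$ of $c$, and $j$ is the only such anchor.

Also $A_G\subseteq B(j,s_j)$, so $s_j\lambda(B(j,s_j))\ge\rho_Gm_G\ge1$ and $g_j(s_j)\ge1$. A cut between $c$ and $F$ separates $c$ from $j$, or $j$ from $F$. Therefore
$$\phi_G\ge\min\{f_G,\ g_j(s_j)/s_j\}.$$

Cores are disjoint. For the groups in Case 2 with a given anchor $j$, it follows that
$$\sum_G\frac{m_Gs_j}{g_j(s_j)}\le\frac{s_j\lambda(B(j,s_j))}{g_j(s_j)}\le4g_j(s_j).$$
Since $m_G/f_G=32q_G$, the lemma follows. ∎

We now bound the cost of the plan. Define
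$$\Psi_\kappa(F)=\sum_n\lambda_n\min\{\ell(n,F),\kappa r_n\}.$$

*Access paths.* Suppose $n$ is assigned to $G$ in round $\rho$. Then $\ell(n,c_G)\le\rho$ and $\rho_G\le\rho\le4r_n$. Whether or not $G$ is active, the access path has length at most $\min\{\ell(n,F),63\rho\}$. So the access paths cost at most $\Psi_{252}$.

*Waiting.* A core node $n$ of an active group has $\ell(n,F)\ge\rho_G$ and $4r_n\ge\rho_G$. Hence $\sum_{G\text{ active}}m_G\rho_G\le\Psi_{17}$. By the Packing Theorem, hub $c_G$ is connected at rate at least $\phi_G$. Lemmas 3 and 5 give
$$\hat Q\le96\big(Q(\mathcal N)+\Psi_{17}\big)+12\,\Gamma .$$

*Fired edge sets.* Measure a capacitated edge by its length times its capacity. The spokes of $G$ cost at most $f_G\rho_G\le1/32\le m_G\rho_G/32$. The shortcuts cost at most $2(63+3)=132$ times the original edges and spokes together. The feeders cost at most $20\Gamma$. Replacing edges by arcs doubles the total. So the fired sets cost at most
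$$266\Big(\sum_e\ell_ex_e+\frac{\Psi_{17}}{32}\Big)+40\,\Gamma$$
per unit time.

Adding the three bounds,
$$\sum_e\ell_e\hat x_e+\hat Q\le266\,U+\Psi_{252}+105\,\Psi_{17}+52\,\Gamma.\tag{5}$$

It remains to take expectations. For $\kappa\ge17$, Lemma 4(d) and (1) give
$$\mathbb E\Psi_\kappa=\kappa\sum_n\lambda_n\int_0^{r_n}\Pr[\ell(n,F)>\kappa s]\,ds\le10\kappa U .$$

For an anchor $j$, let $R_j$ be the largest dyadic number with $2R_j<\Delta_j/2$. If $\Delta_j=\infty$, take any dyadic $R_j$ above the diameter. Set $s_j=0$ when $j\in F$. For dyadic $s$, Lemma 4(c) shows that $\Pr[s_j\ge s]$ is at most $z_j(2s)$, and is zero for $s>R_j$. By (3),
$$\mathbb E\,g_j(s_j)\le Q(B(j,R_j))+\int_0^{2R_j}x(\partial B(j,s))\,ds .$$
The coefficient of $x_e$ in this integral is at most the length of the segment $e$ inside the open ball of radius $\Delta_j/2$ about $j$. These balls are disjoint in the continuous graph. Summing over anchors gives $\mathbb E\Gamma\le U$.

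The expectation of (5) is thus at most $(266+2520+17850+52)U\le\alpha_0U$. Also $\mathbb E\,p(F)=\sum_np_ny_n$ by Lemma 4(a). So for some outcome $F$, the left side of (4) is at most the value of the program. Lemma 1 gives (4). There are at most $N+1$ outcomes, and each step takes polynomial time. ∎

## Appendix C: Proofs of Theorems 2 and 3

### Proof of Theorem 2

*The report is correct.* Suppose a policy achieves the targets, and fix positive prices $\pi$. Its treatment of almost every chunk is a behavior, with requests for other objects regarded as private randomness.

Apply (4) to each chunk, multiply by $\pi_h/\Lambda_h$, integrate over chunks and sum over objects. The left sides total at least $\pi\cdot v$. By Fatou's lemma, the right sides total at most
$$\sum_n\pi_nL_n+\sum_e2\pi_eC_e+\sum_h\pi_hd_h=\pi\cdot b .$$
So the algorithm does not stop in step 3.

*Drift.* Suppose all rounds are completed. In each round, $\pi\cdot(v-b)\le0$ implies
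$$Z\cdot(v-b)\le\sum_i\frac{b_i-v_i}{1+b_i}\le P .$$
A counter with $b_i\ge K$ stays at zero. For every other counter, $|v_i-b_i|\le K$. Thus $\sum_iZ_i^2$ grows by at most $2P+PK^2\le3PK^2$ per round. The average usage over the rounds therefore satisfies
$$\bar v_i\le b_i+\frac{\sqrt{3PK^2M}}M=b_i+\frac1K.\tag{6}$$

*Caches.* A node with $L_n=0$ caches nothing. For $L_n\ge1$, (6) bounds the cached volume by $(L_n+1/K)/(1+1/K)\le L_n$.

*Links.* After cancellations, and including the cyclic transmission, each link of $e$ carries a rate of at most $18\alpha_0C_e+2\le\alpha C_e$.

*Delay.* We ignore the first $K$ slots, which do not affect long-run averages. In a simulated plan, the wait of a request at node $n$ has a distribution which does not depend on its arrival time. So the expected number of such requests served in one slot is at most $\lambda_n^k$. The plan therefore uses edge $e$ in a given slot with probability at most $\min\{1,\hat x_e^k\}$.

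Let $X_e^k\in[0,1]$ be the total size of the pieces of object $k$ whose plans use $e$ in a given slot. These variables are independent over $k$. By (6),
$$\sum_k\mathbb EX_e^k\le\alpha_0(2C_e+1/K)\le3\alpha_0C_e .$$

Fix a request and a piece with a plan. Condition on all requests and clocks of its object. This determines the slot in which the simulation serves it. Its transfer can be cancelled only if the other objects contribute more than $18\alpha_0C_e$ on some edge $e$.

By the Chernoff bound, a sum of independent $[0,1]$ variables with mean at most $t/6$ exceeds $t$ with probability at most $2^{-t}$. So the cancellation probability is at most $N^2(NK)^{-18}\le1/(K+1)$.

The cyclic transmission completes every request within $K+1$ slots. If the simulated wait is $\omega$, the real delay is therefore at most
$$\min\{\omega,K\}+2+(K+1)\mathbf 1\{\text{cancelled}\}.$$
The pieces with no plan form a fraction $1/(K+1)$ of each object, and add at most one slot to the mean. By Jensen's inequality and (6), class $h$ has mean delay at most
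$$\alpha_0(d_h+1/K)+4\le\alpha(d_h+1).$$
Restoring the time unit gives the theorem. The computation consists of $MK$ calls to Algorithm 1 on inputs of polynomial length. ∎

### Proof of Theorem 3

Define usages as in Section V-A, but with $\hat x_e^k$ and $\hat Q^k$ in place of the two minima. Allow only plans which cache nothing at nodes with $L_n=0$. The first step of the preceding proof shows that, for every positive $\pi$, some choice of plans has $\pi\cdot v\le\pi\cdot b$.

It follows that $b$ lies in the closure of the set of vectors which dominate a convex combination of usage vectors. Otherwise some $\pi\ge0$ would satisfy $\inf_v\pi\cdot v>\pi\cdot b$. Since $v\ge0$, this would remain true after a small increase of all coordinates of $\pi$, a contradiction.

Hence, for any $\delta>0$, a finite mixture of plans has $v_i\le b_i+\delta$ for all $i$. Divide a fraction $1/(1+\delta)$ of each object according to this mixture, and run the plans in continuous time. Fetch the remaining fraction from the source at once on each request.

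The cache limits hold, since $(L_n+\delta)/(1+\delta)\le L_n$ for $L_n\ge1$. The average load on $e$ is at most $\alpha_0(2C_e+\delta)+\delta\sum_k\lambda^k$. The delay of class $h$ is at most $\alpha_0(d_h+\delta)$. A small enough $\delta$ gives the theorem. ∎

## Appendix D: Proof of Theorem 4

We reduce from graph 3-colorability. Given a graph $\mathcal G_0$, let $\mathcal G_1$ be its Cartesian product with a triangle. Let $\mathcal G_1$ have $V$ vertices and $E$ edges.

If $\mathcal G_0$ is 3-colorable, so is $\mathcal G_1$: add the triangle coordinate to the color modulo 3. Conversely, an independent set of size $V/3$ in $\mathcal G_1$ gives a 3-coloring of $\mathcal G_0$. So if $\mathcal G_0$ is not 3-colorable, every vertex cover of $\mathcal G_1$ has at least $2V/3+1$ vertices.

Take $K=3K'$ objects. Each vertex of $\mathcal G_1$ becomes a node with cache size $2K'$. Each edge becomes a user with no cache, joined to its two ends. Each user requests each object at rate $1/K'$. One further node, joined to a single vertex, is the source of all objects. All capacities are $3/2$.

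Suppose $\mathcal G_0$ is 3-colorable. Divide the objects into three equal sets. A vertex of color $i$ caches the two sets other than set $i$. Each user obtains one set from each neighbor, and splits its requests for the third set equally between them. Every link has average load at most $3/2$, and the delay is zero.

Now suppose $\mathcal G_0$ is not 3-colorable, and let the delay $d$ be achievable. Count only transmissions from a vertex to a user, or out of the source. These links have total capacity $3E+3/2$.

Call a user *uncovered* for a chunk if neither neighbor holds it. A chunk held by $i$ vertices has at least $2V/3+1-i$ uncovered users. At every time, the average of $i$ over all chunks is at most $2V/3$. So on average each chunk has at least one uncovered user. Measured by volume, requests arrive at rate $3E$, and uncovered requests arrive at rate at least $3$.

Fix $\theta>0$. Call a request *lonely* if no other request for its object arrives in the next $\theta$ time units. This has probability at least $1-E\theta/K'$, independently of the past. Lonely requests for one object have disjoint windows of length $\theta$.

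A chunk delivered to a lonely request within its window needs at least one counted transmission in that window. It needs at least two if the user was uncovered on arrival. The requested volume which waits longer than $\theta$ has rate at most $3Ed/\theta$. Therefore
$$3E+\frac32\ge(3E+3)\Big(1-\frac{E\theta}{K'}\Big)-\frac{6Ed}\theta .$$
Since $3E+3\le6E$, this gives $E\theta/K'+d/\theta\ge1/(4E)$. Taking $\theta=K'/(8E^2)$ yields
$$d\ge\frac K{192E^3}.$$
Choose $K$ polynomial in $E$ with $K^\epsilon>192E^3$. Then $d>K^{1-\epsilon}$. ∎
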